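# Buying Accuracy with Machines: A Staircase Trade-off Between Sample Size and Shuffle Size in Parallel Frequent Itemset Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PARMA approximates the frequent itemsets of a dataset in two MapReduce rounds: each machine mines its own random sample, and the results are aggregated itemset by itemset. In its analysis, extra machines lower the failure probability, but accuracy $\varepsilon$ still requires order $1/\varepsilon^2$ transactions on every machine. We ask whether extra machines can also buy accuracy, and how many itemsets must then be shuffled.

Let $\theta$ be the frequency threshold and $\varepsilon\le\theta/2$. Suppose there are $n$ items and a known bound $F$ on the number of itemsets with frequency at least $\theta-\varepsilon$. For an integer $h\ge1$, put $r_h=\varepsilon^{-1}(\theta/\varepsilon)^{1/(2^h-1)}$. We give a two-round algorithm in which each machine receives $O(r_h\log(Fn))$ transactions and emits at most $F^h(n+1)^{h-1}$ itemsets.

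Conversely, fix $\gamma>0$, let $\theta\le1/2$, and let $\varepsilon r_h$ and $F$ be large enough. Consider any two-round algorithm keyed by itemsets, with polynomially many machines in $F$, each receiving a small enough constant times $r_h\log F$ transactions. It must emit $F^{(1-\gamma)(h+1)}$ distinct itemsets in expectation on some such dataset.

The bounds meet when $\varepsilon$ is small, $F$ is large in terms of $1/\varepsilon$, and the alphabet is polylogarithmic in $F$. As the local sample shrinks through $\varepsilon^{-2},\varepsilon^{-4/3},\varepsilon^{-8/7},\dots$ times $\log F$, the optimal exponent of $F$ in the shuffle size steps through $1,2,3,\dots$

**Keywords:** MapReduce, Frequent Itemsets, Sampling, Lower Bounds

## 1. INTRODUCTION

Sampling makes the cost of mining frequent itemsets independent of the number of transactions, but the sample grows quadratically in $1/\varepsilon$ and may exceed the memory of one machine. Riondato, DeBrabant, Fonseca, and Upfal [13] addressed this with PARMA, which mines several samples in parallel and lets them vote on each itemset. They suggest that better approximations can be had by mining more samples of the same size.

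Their analysis supports this suggestion only for the failure probability. Constraint (3) of [13] is infeasible unless each machine holds more than $2d/\varepsilon^2$ transactions, where $d$ measures the length of the transactions. This is so however many machines are available. It is therefore natural to ask: *can many machines, each holding a sample too small for accuracy $\varepsilon$, reach that accuracy together?*

If communication is free, they can. Each machine emits every subset of its transactions, and the reducers add up the counts. This is the exponential shuffle that PARMA was designed to avoid. The difficulty is that each machine must decide which itemsets to report before anyone can tell frequency $\theta$ from frequency $\theta-\varepsilon$. Exponentially many itemsets may lie just below $\theta-\varepsilon$, even when very few lie above it.

We determine the price of this decision in terms of $F$, a bound on the number of itemsets that a valid output may contain. Our contributions are the following.

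1. Given $F$, we obtain an $\varepsilon$-approximation in two rounds with $O(r_h\log(Fn))$ transactions and at most $F^h(n+1)^{h-1}$ emitted pairs per machine (Theorem 1). Already for $h=2$, the local sample depends on the accuracy as $\varepsilon^{-4/3}$ instead of $\varepsilon^{-2}$.
2. For two-round algorithms keyed by itemsets, with polynomially many machines, we show that a sample smaller by a constant factor forces the exponent of $F$ to be nearly $h+1$ (Theorem 2). This holds for $\theta\le1/2$ and large $\varepsilon r_h$ and $F$, with no limit on computation.
3. For small $\varepsilon$, large $F$, and polylogarithmic alphabets, we deduce the optimal exponent for local samples of order $\varepsilon^{-x}\log F$ (Corollary 1). It approaches $\lceil\log_2\frac{x}{x-1}\rceil$ for $1<x\le2$, and it is asymptotic to $\log_2\log_2(1/\varepsilon)$ for $x=1$.

The results are theoretical, and we have not optimized the constants.

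## 2. PREVIOUS WORK

Toivonen [17] mines a sample at a lowered threshold and verifies the resulting candidates, together with their negative border, on the whole dataset. Chakaravarthy et al. [1] bound the sample size through the maximum transaction length $\Delta$. In our notation their bound is $O(\theta\varepsilon^{-2}(\Delta+\log\frac1{\theta\delta}))$. Riondato and Upfal [14] obtain the bound $O(\varepsilon^{-2}(d+\log\frac1\delta))$ on which PARMA rests, and later work uses Rademacher averages [15, 10]. Pietracaprina et al. [12] give upper and lower bounds for top-$K$ mining.

The negative border has also been used to restrict the family of itemsets whose estimates must be controlled [16, 7]. Our case $h=1$ is essentially that argument, and we claim no novelty for it. All these guarantees ask one sample to separate frequencies that differ by $\varepsilon$, so their worst-case dependence on $1/\varepsilon$ is quadratic. The lower bounds for itemset sketches [9, 2] concern the number of bits in a summary, a different resource. To our knowledge, neither the upper bounds for $h\ge2$ nor the lower bounds below were known.

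Several ingredients have precedents. Restricting attention to the supersets of a fixed itemset is the idea behind the conditional databases of FP-growth [4]. The square-root recursion in our analysis is the one in the iterative localization of Koltchinskii and Panchenko [8]. There an iteration refines a risk bound, whereas here it multiplies the number of candidates. Similar doubly exponential scales arise in finding a maximum in few rounds [18, 3] and in batched bandits [11], where they reflect limited adaptivity. Our algorithms use two rounds for every $h$. Our lower bound applies the standard first-moment and change-of-measure methods to a new family of datasets.

## 3. DEFINITIONS

A dataset $\mathcal D$ is a finite multiset of transactions, each a subset of an alphabet $\mathcal I$ of $n$ items. For an itemset $A\subseteq\mathcal I$, let $f(A)$ be the fraction of transactions that contain it, and $f_{\mathcal S}(A)$ the same fraction in a sample $\mathcal S$. Samples are drawn uniformly with replacement. Throughout, $0<\varepsilon\le\theta/2$ and $\theta\le1$. We call $A$ *frequent* if $f(A)\ge\theta$.

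**Definition 1** (following [13]). An *$\varepsilon$-approximation* is a collection that includes every frequent itemset and no itemset with frequency below $\theta-\varepsilon$. Each member $A$ comes with an estimate within $\varepsilon$ of $f(A)$, and with an interval of length at most $2\varepsilon$ containing both values.

**Definition 2.** Let $\mathcal F=\{A: f(A)\ge\theta-\varepsilon\}$, which includes the empty set. For an integer $F$, the dataset is *$F$-bounded* if $|\mathcal F|\le F$.

The sample sizes are governed by the rates

$$r_h=\frac1\varepsilon\left(\frac\theta\varepsilon\right)^{1/(2^h-1)},\qquad\text{so that}\qquad r_1=\frac{\theta}{\varepsilon^2},\quad r_2=\frac{\theta^{1/3}}{\varepsilon^{4/3}},\quad r_3=\frac{\theta^{1/7}}{\varepsilon^{8/7}}.$$

The next bound follows from the relative-entropy form of the Chernoff–Hoeffding bound [5] and the inequality $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

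**LEMMA 1.** *If $X$ is binomial with parameters $v$ and $p$, then for every $\mu>0$,*
$$\Pr\left(\left|\sqrt{X/v}-\sqrt p\right|\ge\sqrt\mu\right)\le2e^{-v\mu}.$$

### 3.1 Two-Round Algorithms

We keep the architecture of PARMA and allow arbitrary computation inside it.

**Definition 3.** In a *two-round algorithm* with parameters $(N,w)$, each of $N$ machines receives its own independent sample of $w$ transactions. The machines may share random bits but do not communicate. Each emits key-value pairs whose keys are itemsets. In the second round, the reducer of each emitted key decides whether to output that itemset.

An itemset can be output only if some machine emits it. Our upper bound counts all emitted pairs, while our lower bound counts only distinct keys. The model does not cover machines that stream through more than $w$ transactions, or keys that stand for whole families of itemsets.

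## 4. ALGORITHM

In this section we present an algorithm for $F$-bounded datasets. It takes $F$ and an integer $h\ge1$ as inputs.

### 4.1 Design

**Differences are cheaper than frequencies.** If $R\subseteq A$, then $f(R)-f(A)$ is the probability that a transaction contains $R$ but not $A$. When this probability is small, so is the variance of its estimate. A small sample can therefore rank the supersets of a barely frequent $R$ much more accurately than it can estimate their frequencies.

**Trade-offs.** To capture a frequent itemset $T$, we look for a subset $R\subseteq T$, called a root, whose frequency is close to the threshold. A ranking of all itemsets supplies a crude root. A ranking of the supersets of that root supplies a better one, and so on. The machine does not know which root is right, so it tries them all. Each refinement multiplies its list by at most $F(n+1)$.

### 4.2 Description

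Set
$$v=\left\lceil64\,r_h\ln\big(32F^2(n+1)\big)\right\rceil,\qquad Q=F^h(n+1)^{h-1}.$$

**Stage 1: Local Mining.** Each machine receives $w=2v$ transactions and splits them into samples $\mathcal S$ and $\mathcal S'$ of size $v$. Order all itemsets by decreasing $f_{\mathcal S}$, breaking ties by increasing cardinality and then lexicographically. Let $\mathsf{Top}(R)$ consist of the first $F$ supersets of $R$ in this order, or all of them if there are fewer. Its first member is $R$ itself.

Starting from $\mathcal R_0=\{\emptyset\}$, the machine computes

$$\mathcal L_i=\bigcup_{R\in\mathcal R_{i-1}}\mathsf{Top}(R),\qquad \mathcal R_i=\mathcal L_i\cup\{A\cup\{y\}:A\in\mathcal L_i,\ y\in\mathcal I\}$$

until it reaches $\mathcal L_h$. It emits $(A,f_{\mathcal S'}(A))$ for every $A\in\mathcal L_h$.

By construction $|\mathcal L_h|\le Q$. The order extends inclusion, so best-first search computes each $\mathsf{Top}(R)$ with at most $F(n+1)$ frequency evaluations.

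**Stage 2: Aggregation.** The reducer of $A$ discards it if fewer than $N/2$ values arrive. Otherwise it computes their mean $\tilde f(A)$. If $\tilde f(A)\ge\theta-\varepsilon/2$, it outputs $A$ with this estimate and the interval $[\tilde f(A)-\varepsilon/2,\tilde f(A)+\varepsilon/2]\cap[0,1]$.

### 4.3 Analysis

**LEMMA 2.** *If $\mathcal D$ is $F$-bounded, then with probability at least $7/8$ the list $\mathcal L_h$ contains every frequent itemset.*

PROOF. Let $\mathcal F^+$ consist of the itemsets obtained by adding at most one item to a member of $\mathcal F$. Consider the quantities

- $f(B)$, for $B\in\mathcal F^+$;
- $f(R)-f(B)$, for $R\in\mathcal F$ and $B\in\mathcal F^+$ with $R\subseteq B$.

There are at most $2F^2(n+1)$ of them, and each is the probability of an event concerning one transaction. Put $\mu=1/(64r_h)$. By Lemma 1 and a union bound, with probability at least $7/8$ the square root of each quantity is within $\sqrt\mu$ of the square root of its counterpart in $\mathcal S$. Assume that this holds.

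For $A\in\mathcal F$ define the height $g(A)=f(A)-(\theta-\varepsilon)\ge0$. We first show that only itemsets of small height can be missed.

Suppose $R\subseteq A$, $A\in\mathcal F$, and $A\notin\mathsf{Top}(R)$. Then $\mathsf{Top}(R)$ has $F$ members other than $A$, so one of them, $B_0$, lies outside $\mathcal F$. Add the items of $B_0$ to $R$ one at a time, and let $B$ be the first resulting set outside $\mathcal F$. Then
$$B\in\mathcal F^+,\qquad f(B)<\theta-\varepsilon,\qquad f_{\mathcal S}(B)\ge f_{\mathcal S}(B_0)\ge f_{\mathcal S}(A).$$

Comparing frequencies gives $\sqrt{f(A)}<\sqrt{\theta-\varepsilon}+2\sqrt\mu$. Since $\mu\le\theta$,
$$g(A)<4\sqrt{\theta\mu}+4\mu\le\sqrt{\theta/r_h}.\tag{1}$$
Comparing the differences from $f(R)$ gives
$$\sqrt{g(R)-g(A)}\ge\sqrt{f(R)-f(B)}-2\sqrt\mu\ge\sqrt{g(R)}-2\sqrt\mu.$$
Writing $g(A)$ as the difference of the squares of $\sqrt{g(R)}$ and $\sqrt{g(R)-g(A)}$, we obtain
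$$g(A)\le4\sqrt{\mu\,g(R)}\le\sqrt{g(R)/r_h}.\tag{2}$$

Let $G_0=\theta$ and $G_i=\sqrt{G_{i-1}/r_h}$. Then $G_i=r_h^{-1}(\theta r_h)^{2^{-i}}$, and the definition of $r_h$ gives $G_h=\varepsilon$. Fix a frequent itemset $T$. We claim that for each $1\le i\le h$ there is a root $R\in\mathcal R_{i-1}$ with $R\subseteq T$ such that
$$R\subseteq A\subseteq T\ \text{ and }\ A\notin\mathsf{Top}(R)\quad\Longrightarrow\quad g(A)<G_i.\tag{3}$$

For $i=1$, take $R=\emptyset$ and use (1). Now suppose $R$ satisfies (3) for some $i<h$. If $T\in\mathsf{Top}(R)$, then $T\in\mathcal R_i$, and the root $T$ satisfies (3) vacuously for $i+1$. Otherwise, add the items of $T$ to $R$ one at a time, and let $R'$ be the first set outside $\mathsf{Top}(R)$. Then $R'\in\mathcal R_i$ and $g(R')<G_i$. By (2), the root $R'$ satisfies (3) for $i+1$.

Finally, $g(T)\ge\varepsilon=G_h$. So (3) with $i=h$ forces $T\in\mathsf{Top}(R)\subseteq\mathcal L_h$. □

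**THEOREM 1.** *Let $\mathcal D$ be $F$-bounded, $h\ge1$, $\delta\in(0,1)$, and*
$$N\ge\max\left\{8\ln\frac2\delta,\ \frac{4}{v\varepsilon^2}\ln\frac{8Q}\delta\right\}.$$
*With $2v$ transactions per machine, the algorithm outputs an $\varepsilon$-approximation with probability at least $1-\delta$. Each machine always emits at most $F^h(n+1)^{h-1}$ pairs.*

PROOF. The machines are independent, and each lists all frequent itemsets with probability at least $3/4$. By Hoeffding's inequality, at least $N/2$ of them do so, except with probability $e^{-N/8}\le\delta/2$.

Condition on all the lists. At most $2Q$ itemsets appear in $N/2$ or more of them. For each such $A$, the estimate $\tilde f(A)$ is a mean over at least $Nv/2$ independent transactions that played no part in forming the lists. Hence all these estimates are within $\varepsilon/2$ of the true frequencies, except with probability $4Qe^{-Nv\varepsilon^2/4}\le\delta/2$.

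When both events occur, every frequent itemset is output, no itemset with frequency below $\theta-\varepsilon$ is output, and all estimates and intervals are valid. □

### 4.4 Large Alphabets and Exact Mining

**Large alphabets.** The bound in [13] does not involve $n$. It uses the largest $d$ such that at least $d$ transactions, counted with multiplicity, have length at least $d$. Suppose $|\mathcal D|\ge4d/\theta$. Then we can replace $n$ by $\lfloor4d/\theta\rfloor$ in $v$ and $Q$, at the cost of a third sample of size $v$ per machine.

The machine keeps only the items with frequency at least $3\theta/4$ in that sample, and emits nothing if there are more than $4d/\theta$ of them. Transactions longer than $d$ form at most a $\theta/4$ fraction of $\mathcal D$. By the multiplicative Chernoff bounds [6], they form at most a $\theta/2$ fraction of the sample and every frequent item is kept, except with probability
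$$e^{-\theta v/12}+Fe^{-\theta v/32}<1/8.$$
In that case each kept item lies in short transactions making up at least a $\theta/4$ fraction of the sample, so at most $4d/\theta$ items are kept. Lemma 2 applies to the dataset restricted to them. The machine thus succeeds with probability at least $3/4$, which is all that the proof of Theorem 1 uses.

Counting subsets of short transactions also gives $|\mathcal F|\le2^{d+2}/\theta$, so we may assume $F\le2^{d+2}/\theta$. The local sample is then $O(r_h(d+\log\frac1\theta))$, compared with $\Omega(d/\varepsilon^2)$ in PARMA.

**Exact mining.** With probability at least $1-\delta$, the union of $\lceil\log_8(1/\delta)\rceil$ independent lists contains every frequent itemset. One counting scan of $\mathcal D$ then yields their exact frequencies, and hence all association rules at threshold $\theta$.

## 5. LOWER BOUND

We now show that each additional factor of $F$ is necessary.

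**THEOREM 2.** *For every $\gamma\in(0,1)$ and $\kappa\ge1$ there are positive constants $c,C,F_0$ with the following property. Let $h\ge1$, $\theta\le1/2$, $\varepsilon r_h\ge C$, and $F\ge F_0$. There is a family of $F$-bounded datasets, on a common alphabet of at most $e^{\theta/(2\varepsilon)}\ln F$ items, for which the following holds.*

*Suppose a two-round algorithm has $N\le F^\kappa$ and $w\le c\,r_h\ln F$, and on each dataset of the family its keys include all frequent itemsets with probability at least $1/2$. Then on every dataset of the family its expected number of distinct keys is at least $F^{(1-\gamma)(h+1)}$.*

The constants do not depend on $h$. The case $N=1$ covers every method that chooses its candidates from one sample and then verifies them in a single scan.

### 5.1 Design

An item will be missing from a transaction whenever one of several underlying *atoms* is hit. The atoms form $h+1$ levels, which are hit at rapidly decreasing rates. Choosing half of the atoms in each level defines an itemset, namely the items that depend only on chosen atoms. Each level offers about $F$ choices, so there are about $F^{h+1}$ such itemsets.

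We make one of them frequent by slightly favoring its atoms. The favor at each level must outweigh the entire next level, and yet be too small to identify from a local sample. These two requirements produce the rate $r_h$. The main difficulty is to keep the dataset $F$-bounded, because an arbitrary itemset may save atoms at one level and spend the savings at another. We control this by linking items to atoms at random, with intensity proportional to the hit rate.

### 5.2 Description

**Parameters.** Let $H$ be the binary entropy function in bits. Fix $\eta\in(0,1/4)$ with $9\eta+H(\eta)\le\gamma/2$, and set
$$s=\frac{240}\eta\ln\frac4\eta,\qquad\alpha=1+\frac\kappa\eta,\qquad C=\frac{8\alpha s}{\eta^2},\qquad c=\frac{\eta^4}{48\alpha^2s^2}.$$
Let $\lambda=\theta/\varepsilon$ and $\rho=(\lambda/(2s))^{1/(2^h-1)}$. The hypothesis $\varepsilon r_h\ge C$ gives $\lambda\ge8$ and
$$\rho\ge\frac{\varepsilon r_h}{2s}\ge\frac{4\alpha}{\eta^2}.$$

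Level $\ell\in\{1,\dots,h+1\}$ has mass $a_\ell$ and bias $\beta_\ell$, where
$$a_\ell=\frac s\lambda\,\rho^{\,2^{h+1-\ell}-1},\qquad\beta_\ell=\frac{a_{\ell+1}}{\eta^2a_\ell}\quad(\ell\le h),\qquad\beta_{h+1}=0.$$
Thus $a_1=1/2$, $a_{h+1}=s/\lambda$, and $a_{\ell+1}\le a_\ell/\rho\le a_\ell/2$. The total mass $a=\sum_\ell a_\ell$ is at most $1$. Since $a_{\ell+1}^2/a_\ell=s/(\lambda\rho)$, we have
$$\beta_\ell\le\frac1{4\alpha}\le\frac18,\qquad a_\ell\beta_\ell^2\le\frac{2s^2}{\eta^4\theta r_h}.\tag{4}$$

**Atoms and items.** Let $K$ be the largest even integer with $4\cdot2^Ke^{5\eta K}\le F$, and let $L=\eta K/120$. Take $F_0$ large enough that $K\ge s$, which implies $L\ge1$. Each level has $K$ atoms, and an atom $z$ of level $\ell$ has weight $p_z=a_\ell/K$. The number of items is
$$n=\lceil Le^{\lambda a/2}\rceil\le2Le^{\lambda a/2}\le e^{\theta/(2\varepsilon)}\ln F.$$
Link each item to each atom $z$ independently with probability $1-e^{-\lambda p_z}$. Let $\Gamma(B)$ be the set of atoms linked to at least one item of $B$.

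A set $Y$ of atoms is *balanced* if it contains exactly half of each level. For such a $Y$ and an atom $z$ of level $\ell$, define
$$p_z^Y=\begin{cases}(1-\beta_\ell)p_z,&z\in Y,\\(1+\beta_\ell)p_z,&z\notin Y,\end{cases}\qquad\quad \mathrm{cost}_Y(B)=\sum_{z\in\Gamma(B)}p_z^Y.$$
The number $b=\sum_{z\in Y}p_z^Y$ does not depend on $Y$ and is at most $1/2$. Let $T_Y$ be the set of items with no link outside $Y$. Then $\mathrm{cost}_Y(T_Y)\le b$.

**Transactions.** Put $\pi=(\theta+\varepsilon)e^b$, so that $\pi<2\theta\le1$. Once the links are fixed, define a distribution $P_Y$ on transactions as follows. With probability $1-\pi$ the transaction is empty. Otherwise, each atom $z$ receives an independent Poisson number of hits with mean $p_z^Y$, and the transaction consists of the items none of whose atoms is hit. For nonempty $B$,
$$P_Y(B\subseteq\tau)=(\theta+\varepsilon)\,e^{\,b-\mathrm{cost}_Y(B)}.\tag{5}$$

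By rational approximation, choose a finite dataset $\mathcal D_Y$ in which the proportion of each transaction is within a factor $e^{\pm\zeta}$ of its probability under $P_Y$. Take $\zeta>0$ so small that no itemset frequency moves by more than $\varepsilon$ and $e^{\zeta c r_h\ln F}\le2$.

By (5), $T_Y$ is frequent in $\mathcal D_Y$. Moreover, every itemset $B$ with frequency at least $\theta-\varepsilon$ in $\mathcal D_Y$ satisfies
$$\mathrm{cost}_Y(B)\le b+\ln\frac{\theta+\varepsilon}{\theta-2\varepsilon}\le b+\frac4\lambda.\tag{6}$$

### 5.3 Analysis

Let $Z_Y$ be the number of itemsets with $\mathrm{cost}_Y(B)\le b+4/\lambda$. The first lemma shows that, for itemsets of a given size, only one level can contribute substantially to this count.

**LEMMA 3.** *For every balanced $Y$, the expectation of $Z_Y$ over the links is at most $2^Ke^{5\eta K}\le F/4$.*

PROOF. Fix $j\ge0$ and put $t_\ell=j\lambda a_\ell/K$. For a fixed set $B$ of $j$ items, the atoms belong to $\Gamma(B)$ independently, with probability $1-e^{-t_\ell}$ at level $\ell$. By Markov's inequality, the expected number of $j$-sets counted by $Z_Y$ is at most
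$$\frac{(2L)^je^{j\lambda a/2}}{j!}\;e^{j\lambda b+4j}\;\mathbb E\left[e^{-j\lambda\,\mathrm{cost}_Y(B)}\right].\tag{7}$$

The expectation is a product over atoms. Distribute the factor $e^{j\lambda b}$ over the atoms in $Y$, and the factor $e^{j\lambda a/2}$ over those outside $Y$. Dropping the level subscripts, an atom in $Y$ contributes
$$e^{(1-\beta)t}\left[e^{-t}+(1-e^{-t})e^{-(1-\beta)t}\right]=e^{-\beta t}+1-e^{-t},$$
and an atom outside $Y$ contributes
$$e^t\left[e^{-t}+(1-e^{-t})e^{-(1+\beta)t}\right]=1+(1-e^{-t})e^{-\beta t}.$$
Both are at most $1+\min\{t,e^{-\beta t}\}$. Hence (7) is at most
$$\frac{(2e^4L)^j}{j!}\prod_{\ell=1}^{h+1}\left(1+\min\{t_\ell,e^{-\beta_\ell t_\ell}\}\right)^K.$$

Let $k$ be the last level with $t_k\ge\eta$, or $k=0$ if there is none. We use $t_{\ell+1}\le t_\ell/2$.

- The levels after $k$ satisfy $\sum_{\ell>k}t_\ell\le2\eta$.
- Level $k$, if it exists, contributes a factor of at most $2^K$.
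- For $\ell<k$ we have $e^{-\beta_\ell t_\ell}=e^{-t_{\ell+1}/\eta^2}\le\eta^2/t_{\ell+1}\le\eta\,2^{-(k-\ell-1)}$. These terms sum to at most $2\eta$.

The product is therefore at most $2^Ke^{4\eta K}$ for every $j$. Summing over $j$ multiplies this by at most $e^{2e^4L}\le e^{\eta K}$. □

**LEMMA 4.** *There are a choice of links and a family $\mathcal Y$ of balanced sets such that $\mathcal D_Y$ is $F$-bounded for all $Y\in\mathcal Y$, and*
$$\left|\{T_Y:Y\in\mathcal Y\}\right|\ge\frac12\left(\frac{2^{(1-H(\eta))K}}{K+1}\right)^{h+1}.$$

PROOF. Fix a balanced $Y$ and an atom $z\in Y$. Since $\lambda p_z\ge s/K$ and $K\ge s$, a given item lies in $T_Y$ and is linked to $z$ with probability
$$e^{-\lambda a/2}(1-e^{-\lambda p_z})\ge e^{-\lambda a/2}\frac s{2K}.$$
The items are independent, so $\Pr(z\notin\Gamma(T_Y))\le e^{-Ls/(2K)}=\eta/4$.

Call $Y$ *good* if $Z_Y\le F$ and $|Y\setminus\Gamma(T_Y)|\le\eta(h+1)K$. By Lemma 3 and Markov's inequality, these conditions fail with probability at most $1/4$ and $1/8$, respectively. So for some choice of links at least half of the balanced sets are good. Let $\mathcal Y$ consist of them. Their datasets are $F$-bounded by (6).

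There are at least $(2^K/(K+1))^{h+1}$ balanced sets. A good $Y$ is obtained from $\Gamma(T_Y)$ by adding at most an $\eta$ fraction of all $(h+1)K$ atoms. Hence at most $2^{H(\eta)(h+1)K}$ good sets share the same $T_Y$, and the bound follows. □

Fix these links. Write $\Pr_Y$ for probability when samples are drawn from $\mathcal D_Y$.

**LEMMA 5.** *Let $Y,Y'$ be balanced and $w\le c\,r_h\ln F$. Every event $E$ determined by a sample of $w$ transactions satisfies*
$$\Pr\nolimits_Y(E)\le4F^{h/\alpha}\,\Pr\nolimits_{Y'}(E)^{1-1/\alpha}.$$

PROOF. We first compare $P_Y$ and $P_{Y'}$. Reveal the initial coin and, when it succeeds, all the hit counts. These determine the transaction.

For an atom $z$ of level $\ell$, write $p_z^Y=(1+\xi)p_z^{Y'}$. By (4), we have $|\xi|\le16\beta_\ell/7$, $\alpha|\xi|\le1$, and $p_z^{Y'}\le9p_z/8$. Under $Y'$, the $\alpha$-th moment of the likelihood ratio of this atom's Poisson count is
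$$\exp\left(p_z^{Y'}\left[(1+\xi)^\alpha-1-\alpha\xi\right]\right)\le\exp\left(p_z^{Y'}\alpha^2\xi^2\right)\le\exp\left(6\alpha^2\beta_\ell^2p_z\right).$$

Let $V=6\alpha^2\sum_\ell a_\ell\beta_\ell^2$. By (4), $V\le3/8$ and
$$V\le\frac{12\alpha^2s^2h}{\eta^4\theta r_h}.$$
The moment for one transaction is at most $1-\pi+\pi e^V\le e^{4\theta V}$. For $w$ transactions it is at most $e^{4\theta Vw}\le F^h$, by the choice of $c$.

Hölder's inequality now gives the claim for samples from $P_Y$ and $P_{Y'}$, without the factor $4$. Passing to $\mathcal D_Y$ and $\mathcal D_{Y'}$ changes each of the two probabilities by a factor of at most $2$. □

PROOF OF THEOREM 2. The family is $\{\mathcal D_Y:Y\in\mathcal Y\}$. Fix $Y,Y'\in\mathcal Y$. We bound from below the probability that $T_Y$ is emitted on input $\mathcal D_{Y'}$.

Condition on all random bits other than the samples. Let $u$ be the probability that some machine emits $T_Y$ on input $\mathcal D_Y$. Let $q_i$ be the probability that machine $i$ emits it on input $\mathcal D_{Y'}$, and put $\sigma=\sum_iq_i$. A union bound, Lemma 5, and concavity give
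$$u\le4F^{h/\alpha}\sum_iq_i^{1-1/\alpha}\le4(F^hN)^{1/\alpha}\sigma^{1-1/\alpha}.$$
Since $\alpha/(\alpha-1)\le2$ and $(h+\kappa)/(\alpha-1)\le\eta(h+1)$, it follows that
$$\sigma\ge\frac{u^2}{16}F^{-\eta(h+1)}.$$

The samples are independent, so on input $\mathcal D_{Y'}$ some machine emits $T_Y$ with probability at least $1-e^{-\sigma}\ge\min\{1,\sigma\}/2$. Now average over the random bits. As $T_Y$ is frequent in $\mathcal D_Y$, we have $\mathbb E[u]\ge1/2$, and so $\mathbb E[u^2]\ge1/4$. Therefore
$$\Pr\nolimits_{Y'}(T_Y\text{ is emitted})\ge\frac1{128}F^{-\eta(h+1)}.$$

Sum this over the distinct itemsets $T_Y$ of Lemma 4. The definition of $K$ gives $F^{1-8\eta}/16\le2^K\le F$. The expected number of distinct keys on $\mathcal D_{Y'}$ is thus at least
$$\frac1{256}\left(\frac{2^{(1-H(\eta))K}F^{-\eta}}{K+1}\right)^{h+1}\ge\left(\frac{F^{1-9\eta-H(\eta)}}{256(1+\log_2F)}\right)^{h+1}.$$
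Since $9\eta+H(\eta)\le\gamma/2$, this is at least $F^{(1-\gamma)(h+1)}$ once $F_0$ is large enough. □

## 6. THE OPTIMAL TRADE-OFF

For fixed $\theta$ and $\varepsilon$, the datasets of Theorem 2 have $O(\log F)$ items. On such alphabets the factor $(n+1)^{h-1}$ in Theorem 1 is $F^{o(1)}$, and the two theorems meet.

**COROLLARY 1.** *Fix $\theta,\delta\in(0,1/2]$, $\gamma\in(0,1)$, and $x\in[1,2]$. Let $\varepsilon$ be small enough, and then $F$ large enough. Consider two-round algorithms with $N\le F$ and $w\le600\,\varepsilon^{-x}\ln F$ that output an $\varepsilon$-approximation with probability at least $1-\delta$ on every $F$-bounded dataset with at most $\ln^2F$ items. Write the optimal worst-case expected number of emitted pairs as $F^{e^*}$.*

1. *If $x>1$, then $\left|e^*-\lceil\log_2\frac x{x-1}\rceil\right|\le\gamma$.*
2. *If $x=1$, then $\left|e^*/\log_2\log_2(1/\varepsilon)-1\right|\le\gamma$.*

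PROOF. For part 1, let $h=\lceil\log_2\frac x{x-1}\rceil$. Then $x\ge2^h/(2^h-1)$, so $r_h\le\varepsilon^{-x}$. Theorem 1 applies with $2v=(256+o(1))r_h\ln F$, and its number of machines stays bounded as $F$ grows. It emits at most $F^{h+o(1)}$ pairs.

If $h\ge2$, then $x<2^{h-1}/(2^{h-1}-1)$. Both $\varepsilon^xr_{h-1}$ and $\varepsilon r_{h-1}$ therefore tend to infinity as $\varepsilon\to0$. Theorem 2, with parameters $h-1$, $\gamma/h$, and $\kappa=1$, gives $e^*\ge h-\gamma$. If $h=1$, the dataset consisting of one transaction of length $\lfloor\log_2F\rfloor$ has more than $F/2$ frequent itemsets, which gives the same conclusion.

For the upper bound in part 2, take $h=\lceil\log_2(1+\log_2(\theta/\varepsilon))\rceil$, so that $r_h\le2/\varepsilon$. For the lower bound, apply Theorem 2 with $\gamma/2$, $\kappa=1$, and the largest $h$ such that $\varepsilon r_h\ge\max\{C,600/c\}$. Since $c$ and $C$ do not depend on $h$, both choices equal $\log_2\log_2(1/\varepsilon)+O(1)$. □

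| Local sample of order $\varepsilon^{-x}\log F$ | Optimal exponent of $F$ in the shuffle size |
|---|---|
| $x=2$ | $1$ |
| $4/3\le x<2$ | $2$ |
| $8/7\le x<4/3$ | $3$ |
| $16/15\le x<8/7$ | $4$ |
| $x=1$ | $(1+o(1))\log_2\log_2(1/\varepsilon)$ |

**Table 1: The trade-off in the limiting regime of Corollary 1.**

## 7. CONCLUSIONS

In the architecture of PARMA, extra machines can buy accuracy. Given a bound $F$ on the output size, the local sample can depend on the accuracy as $\varepsilon^{-x}$ for any fixed $x>1$, while each machine emits a list polynomial in $F$ and $n$. In the regime of Corollary 1, the best exponent of $F$ is an integer that changes only at $x=2^h/(2^h-1)$, and iterated top-$F$ mining attains it.

Our lower bound is a worst-case statement, and it matches the algorithm when $\log F$ is much larger than $\theta/\varepsilon$. We have not determined the optimal power of $n$ when the alphabet is polynomially large in $F$.
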